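# Path Equivalence between Empirical and Sequence Losses for Adaptive Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive feature program studies feature learning by replacing the empirical loss with the loss of a Gaussian sequence model. Li and Lin conjectured that this replacement asymptotically preserves the law of the training path. We prove this path equivalence in total variation, for arbitrary architectures and input distributions, when gradient descent runs at a small temperature. The bound is non-asymptotic and is evaluated in the sequence model alone. It needs no convexity, smoothness or stability, and is governed by the effective dimension of the learned features and the area under the learning curve. At zero temperature we show that the conjecture is false in general, but holds for diagonal adaptive features of every depth, uniformly up to the stopping time. Finally, a sequence model with a second white noise is valid at far lower temperatures. For deep analytic networks it is valid at zero temperature over a polynomial time.

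## 1 Introduction

Neural networks owe much of their statistical power to features that change during training. Tangent kernel theory (Jacot et al., 2018) freezes these features. Detailed analyses of their evolution often use the population loss (Bietti et al., 2023), which contains no noise to overfit.

The adaptive feature program (Zhang et al., 2024; Li and Lin, 2025b) keeps both the feature learning and the noise, and gains tractability by working in the Gaussian sequence model. This step is motivated by the Le Cam equivalence of regression and white noise (Brown et al., 2002; Reiß, 2008). However, Le Cam equivalence matches a procedure with *some* procedure in the other experiment. It does not match gradient descent with gradient descent.

For fixed kernels, Li et al. (2024) showed that the two learning curves agree. For diagonal adaptive features, Li and Lin (2025a) obtained upper bounds under the empirical loss by a separate analysis. To our knowledge, equivalence at the scale of the statistical error has not been established for any non-parametric model with trained features.

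### 1.1 Adaptive Feature Program

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$. The $x_i\sim\mu$ are i.i.d. on a standard Borel space. The $\varepsilon_i$ are i.i.d., independent of the design, centered, and of variance $\sigma^2>0$. An adaptive feature model is $f_\theta(x)=\langle\Phi_w(x),\beta\rangle$, where all of $\theta=(w,\beta)$ is trained on
$$\mathcal L_n(f)=\frac1{2n}\sum_i(y_i-f(x_i))^2 .$$

Let the kernel of $\Phi_w$ have eigenvalues $\lambda_j$, and let $P_\delta$ project onto the eigenfunctions with $\lambda_j\ge\delta$. The *feature error measure* of Li and Lin (2025b) is
$$\mathcal E(\delta,\epsilon^2)=\epsilon^2\,\#\{j:\lambda_j\ge\delta\}+\|f^*-P_\delta f^*\|^2,\qquad \mathcal E^*(\epsilon^2)=\inf_\delta\mathcal E(\delta,\epsilon^2).$$

### 1.2 Sequence Models and Path Equivalence

Let $W$ be white noise on $L^2(\mu)$, so that its values on an orthonormal basis are i.i.d. standard Gaussian. Up to a constant, the sequence loss is
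$$\bar{\mathcal L}_n(f)=\tfrac12\|f-f^*\|^2-\tfrac{\sigma}{\sqrt n}W(f).$$
With $J=\nabla_\theta f_\theta$ and $r=f^*-f_\theta$, the two gradients are
$$-\nabla\mathcal L_n=\mu(Jr)+\frac1n\sum_i\varepsilon_iJ(x_i)+(\mu_n-\mu)(Jr),\qquad -\nabla\bar{\mathcal L}_n=\mu(Jr)+\frac\sigma{\sqrt n}W(J).\tag{1}$$
We call $(\mu_n-\mu)(Jr)$ the *design noise*.

The *path equivalence* hypothesis (Li and Lin, 2025b, Sections 1.3 and 3.2) says that the predictors $f^{\rm GD}_t$ and $f^{\rm Seq}_t$ trained on these losses have asymptotically the same law, generalization error and feature error measure.

Over a bounded time, both flows of a smooth model approach the population flow. The question concerns growing horizons, where there are two obstacles. A non-convex flow can amplify an error by $e^{Ct}$, so a direct comparison stops at $t\asymp\log n$. Moreover, the features $J$ at which the noise is evaluated depend on that noise.

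### 1.3 Goal of the Paper

We answer the question in three parts.

- In Section 2 we prove path equivalence in total variation for general models at a small temperature (Theorem 2.2).
- In Section 3 we consider zero temperature. We refute the general hypothesis (Theorem 3.1) and prove it for diagonal models of every depth (Theorem 3.2).
- In Section 4 we represent the design noise by a second white noise. The resulting equivalence holds for any loss function at much lower temperatures (Theorem 4.1), and for noiseless gradient flow on analytic networks (Theorem 4.2).

All proofs are in the appendix.

### 1.4 Notation

We write $\mu_n$ for the empirical measure of the design, $\mu(g)=\int g\,d\mu$, $\|\cdot\|$ for the $L^2(\mu)$ norm, and $|\cdot|$ for the Euclidean norm. The density of $N(0,\Sigma)$ is $\phi_\Sigma$. Constants $C,c$ may change from line to line, and $\lesssim,\asymp$ hide such constants. We use the following estimate of Devroye et al. (2018), whose constants are absolute:
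$${\rm TV}\big(N(0,I),N(0,\Sigma)\big)\asymp\min(1,\|\Sigma-I\|_F).\tag{2}$$

## 2 Path Equivalence for General Adaptive Feature Models

Let $\theta$ have any finite dimension, and let $\theta_0$ be independent of the data. For $\mathcal L\in\{\mathcal L_n,\bar{\mathcal L}_n\}$, consider gradient descent with step $\eta>0$ and temperatures $\tau_k>0$:
$$\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k)+\sqrt{2\eta\tau_k}\,\zeta_k,\qquad \zeta_k\overset{\rm i.i.d.}\sim N(0,I),\quad 0\le k<K.\tag{3}$$
The total time is $T=K\eta$. The gradients are defined by (1), where $J$ may be any measurable choice of derivative such that $J$ and $Jr$ are square integrable. ReLU networks are therefore included.

Write $P^{\rm GD}$ and $P^{\rm Seq}$ for the two laws of $(\theta_0,\dots,\theta_K)$, and $P^{\rm GD}_X$ for the former conditioned on the design.

**Definition 2.1.** Put $\alpha_k=\eta/(2n\tau_k)$ and $J_k=\nabla_\theta f_{\theta_k}$. The *path kernel* and its *leverage function* are
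$$\mathsf K(x,x')=\sigma^2\sum_{k<K}\alpha_k\langle J_k(x),J_k(x')\rangle=\sum_js_j\psi_j(x)\psi_j(x'),\qquad \ell(x)=\sum_j\frac{s_j}{1+s_j}\psi_j(x)^2,$$
where the $\psi_j$ are orthonormal in $L^2(\mu)$. We define
$$\mathsf N=\|\ell\|,\qquad \mathsf B=\|x\mapsto\mathsf K(x,x)\|,\qquad \mathsf R=\sum_{k<K}\alpha_k\,\mu\big(|J_k|^2(f_{\theta_k}-f^*)^2\big).$$

We always have $\mathsf N\le\mathsf B$. If the $\psi_j$ have bounded fourth moments, then $\mathsf N\asymp\sum_js_j/(1+s_j)$, which is the effective dimension of the learned features. The quantity $\mathsf R$ is a weighted area under the learning curve.

**Theorem 2.2.** There is an absolute constant $C$ such that the following hold for every model and all numbers $N,B\ge1$ and $R\ge0$.

(i) If the noise is Gaussian, then
$$\mathbb E_X{\rm TV}(P^{\rm GD}_X,P^{\rm Seq})\le C\Big(\frac N{\sqrt n}+\sqrt R\Big)+P^{\rm Seq}(\mathsf N>N\text{ or }\mathsf R>R).$$

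(ii) If $m_3=\mathbb E|\varepsilon_1/\sigma|^3<\infty$, then
$${\rm TV}(P^{\rm GD},P^{\rm Seq})\le C\Big(m_3N\sqrt{\frac Bn}+R\Big)+P^{\rm Seq}(\mathsf N>N,\ \mathsf B>B\text{ or }\mathsf R>R).$$

When the right side is small, the two training paths can be coupled to be *identical* with high probability. So can their predictors, generalization errors and feature error measures, at all times at once.

**Corollary 2.3.** Let the noise be Gaussian with $\sigma$ fixed, and let $\eta\le1$. Suppose that $\sup_{k,x}|J_k(x)|\lesssim1$ and that one of the following holds, where all bounds on the path need only hold with $P^{\rm Seq}$-probability tending to one.

(a) $T\lesssim\sqrt n$, $\ 1+\sum_k\eta\|f_{\theta_k}-f^*\|^2\le I_n$, and $\tau_k=\tau\gg I_n/n$.

(b) For some $a>0$ and some $\omega_n\to\infty$,
$$T\le n^{1/(2+2a)},\qquad \|f_{\theta_k}-f^*\|^2\lesssim(1+k\eta)^{-1-2a},\qquad \tau_k=\omega_n(1+k\eta)^{-a}/n .$$

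Then ${\rm TV}(P^{\rm GD},P^{\rm Seq})\to0$.

Indeed, in both cases $\mathsf N\le\mathsf B\lesssim\sum_k\alpha_k=o(\sqrt n)$ and $\mathsf R=o(1)$.

**Scope.** Width, depth and input dimension affect the bound only through $\mathsf N,\mathsf B,\mathsf R$. The step size in Theorem 2.2 is arbitrary, and the dynamics may be chaotic. The proof uses only that each iterate is a function of the previous noisy gradients. It therefore also covers weight decay, momentum, Adam, and projection onto a sphere or a Stiefel manifold.

**Size of the Temperature.** The natural unit is $\sigma^2/n$, the temperature of the Bayesian posterior. At this level, in a linear model, the injected noise and the labels contribute equally to the error of a fitted direction. If the learning curve has bounded area, (a) allows any diverging multiple of this unit. In (b), the temperature falls below it after an initial phase whose length may grow arbitrarily slowly.

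**Sharpness.** Neither term in (i) can be dropped.

For the first, partition the input space into $N$ cells $A_j$ of equal mass, with $2\le N\le n$. Take $f_\theta=\sqrt N\sum_j\theta_j1_{A_j}$ and $f^*=0$, and make one step from zero with $\sigma^2\alpha_0=1$. Then $\mathsf N=N/2$ and $\mathsf R=0$. Given the design, the rescaled iterate is $N(0,{\rm diag}(1+N\mu_n(A_j)))$ under one loss and $N(0,2I)$ under the other. By (2), the left side of (i) has order $\min(1,N/\sqrt n)$.

This threshold matches the classical one. A function of smoothness $s$ in dimension $d$ calls for $N\asymp n^{d/(2s+d)}$ features, and $N\ll\sqrt n$ is then the Le Cam condition $s>d/2$.

For the second, take $f_\theta=\theta e$ and $f^*=e$, where $e$ is bounded and $\|e\|=1$. Make one unit step from zero with $n\tau\to\tau_\infty<\infty$. The two limiting variances of $\sqrt n(\theta_1-1)$ are finite and differ by ${\rm Var}(e^2)$.

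**Proof Idea.** We compare the densities of the two laws at one fixed path. Along a fixed path the features are deterministic, so the label noise can be integrated out exactly. Under $P^{\rm Seq}$ the path is independent of the design, and the likelihood ratio is controlled by a few i.i.d. averages. No uniform convergence is needed, and no two trajectories are ever subtracted.

**Comparison with the Literature.** Averaging a path density over the disorder comes from spin glass dynamics (Ben Arous and Guionnet, 1995). Dembo et al. (2021) combined it with Lindeberg's method to prove universality of the limiting empirical measure. The name "path kernel" is due to Domingos (2020).

Dynamical mean-field theory and Gaussian comparisons (Celentano et al., 2021; Martin et al., 2026; Panahi, 2026) describe particular high-dimensional models. A direct comparison with the *population* dynamics, in the spirit of Pensia et al. (2018), needs $\tau\gg T/n$, at which point the path no longer sees the label noise. At $T=\sqrt n$ and $I_n\lesssim1$, Corollary 2.3 works at a temperature $\sqrt n$ times lower.

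## 3 Path Equivalence at Zero Temperature

We now consider the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ with $\beta(0)=0$.

### 3.1 A Directional Counterexample

**Theorem 3.1.** There exist a smooth bounded scalar feature $\Phi_w$ with $w\in\mathbb R$, a target that the model represents exactly, a uniform initial law for $w$, a Gaussian noise level $\sigma>0$ and a constant $C_*$, none depending on $n$, with the following property. For every $\epsilon>0$ and all large $n$, at time $t=C_*\sqrt n$:

- under $\mathcal L_n$, both $\|f_t-f^*\|^2$ and $\mathcal E^*(1/n)$ are at most $\epsilon$ with probability at least $0.9$;
- under $\bar{\mathcal L}_n$, both are at least $1/2$ with probability at least $0.9$.

The model has a plateau on which the residual stays of order one. There the design noise moves the feature much faster than the label noise does.

### 3.2 Diagonal Adaptive Feature Models

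For a fixed depth $D\ge0$, consider the models of Li and Lin (2024, 2025b):
$$f=\sum_{j\ge1}\beta_ja_jb_j^De_j,\qquad \beta_j(0)=0,\quad a_j(0)=\lambda_j^{1/2},\quad b_j(0)=b_0 .$$
The learned feature weights are $\lambda_j(t)=(a_jb_j^D)^2$. We use their assumptions, with $p>1$ so that the coefficients are summable.

**Assumption 1.** The $e_j$ are orthonormal and uniformly bounded, and $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$. The nonzero coefficients of $f^*=\sum_jf_j^*e_j$ sit at distinct indices $j(l)\asymp l^q$ and satisfy $|f^*_{j(l)}|\asymp l^{-(p+1)/2}$, where $p,q>1$. The noise is Gaussian and $\sigma$ is fixed.

**Theorem 3.2.** Let Assumption 1 hold, with
$$b_0\asymp n^{-\frac1{2(D+2)}},\qquad t_*\asymp n^{\frac{D+1}{D+2}}/\sqrt{\log n}.$$
Fix $s\in(0,1/4]$ and put $S=\{j\le n^{1-s}\}\cup\{j:|f_j^*|\ge n^{-1/2}\}$. There are $c>0$ and a coupling such that, with probability tending to one, for all $t\in[0,t_*]$,
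$$\|f_t^{\rm GD}-f_t^{\rm Seq}\|\le n^{-c}\|f_t^{\rm Seq}-f^*\|,\qquad \max_{j\in S}\Big|\frac{\lambda_j^{\rm GD}(t)}{\lambda_j^{\rm Seq}(t)}-1\Big|\le n^{-c}.$$
Outside $S$, both sets of weights are $O(b_0^{2D}n^{-(1-s)\gamma})$.

**Generalization Error and Feature Error Measure.** The ratio of the two generalization errors tends to one, uniformly up to the stopping time $t_*$ used by Li and Lin. Thus lower bounds and exact constants transfer, as well as rates. For every truncation level $\delta\gg b_0^{2D}n^{-(1-s)\gamma}$, each of the two terms of $\mathcal E(\delta,\epsilon^2)$ under $\mathcal L_n$ lies between its values under $\bar{\mathcal L}_n$ at the levels $\delta/(1\pm n^{-c})$.

## 4 A Sequence Model with Two Noises

Theorem 3.1 suggests keeping the design noise in Gaussian form. With an independent white noise $W'$, let
$$\tilde{\mathcal L}_n(f)=\bar{\mathcal L}_n(f)+\frac1{2\sqrt n}W'\big((f-f^*)^2-\|f-f^*\|^2\big).\tag{4}$$

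More generally, consider i.i.d. data $Z_i$ and any loss $L(\theta;z)$ with square integrable gradient. Let $\nabla\tilde{\mathcal L}_n$ be the Gaussian field with the mean and covariance of $n^{-1}\sum_i\nabla L(\theta;Z_i)$. For the squared loss this is the gradient of (4). Let $\tilde P$ be the law of (3) under $\tilde{\mathcal L}_n$. Define $\mathsf N$ and $\mathsf B$ as in Definition 2.1, with $\sigma J_k(x)$ replaced by $\nabla L(\theta_k;z)-\mathbb E_Z\nabla L(\theta_k;Z)$ and $\mu$ by the law of $Z$.

**Theorem 4.1.** There is an absolute constant $C$ such that, for every model, loss and data distribution, and all $N,B\ge1$,
$${\rm TV}(P^{\rm GD},\tilde P)\le CN\sqrt{B/n}+\tilde P(\mathsf N>N\text{ or }\mathsf B>B).$$

The learning curve no longer appears, so misspecified models, plateaus and classification losses are covered. For bounded gradients, $\tau\gg TN^2/n^2$ suffices. For analytic models the temperature can be removed altogether.

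**Theorem 4.2.** Let $\mu$ be uniform on the torus $\mathbb T^d$, and let the noise be Gaussian, with $d$ and $\sigma$ fixed. There is $c=c(d)>0$ such that the following holds for large $n$.

Let $f_\theta$ be $C^2$ in $\theta$ on an open convex set $\Theta$. Suppose that, for $\theta\in\Theta$, the functions $f^*,f_\theta,\nabla_\theta f_\theta,\nabla^2_\theta f_\theta$ are holomorphic in $x$ and bounded in norm by $n^c$ on the strip $|{\rm Im}\,x|_\infty\le n^{-c}$. Then the gradient flows of $\mathcal L_n$ and $\tilde{\mathcal L}_n$ from a common point of $\Theta$ can be coupled so that, with probability at least $1-n^{-1/4}$,
$$|\theta^{\rm GD}_t-\tilde\theta_t|\le e^{-n^c}$$
for all $t\le n^c$, until $\theta^{\rm GD}_t$ comes within distance one of $\partial\Theta$.

**Deep Networks.** Consider a tanh network of fixed depth with inputs $(\cos x_a,\sin x_a)_{a\le d}$, and a fixed analytic target. Let its width, its initial weights and the horizon be at most $n^{c'}$. Since $|\theta_t-\theta_0|^2\le t\mathcal L_n(\theta_0)$, all weights stay below $n^{O(c')}$. On a strip of width $n^{-O(c')}$, every pre-activation then has imaginary part at most one.

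Theorem 4.2 therefore applies on the whole horizon when $c'$ is small, with no assumption on the landscape or on stability.

## 5 Conclusion

Whether the sequence model reproduces training depends on the design noise. A small temperature hides this noise for any architecture, and diagonal models forget it on their own. On a plateau it can decide the outcome, and a second white noise then accounts for it.

**Future Directions.** At zero temperature and with the original sequence loss, we have proved equivalence only for diagonal models with $p>1$. The case $p\le1$ and the Hermite index models remain open. We also do not know whether the horizon in Theorem 4.2 extends to $\sqrt n$.

## Appendix A. Proof for General Models

### A.1 Freezing the path

Condition on $\theta_0$. Put $r_k=f^*-f_{\theta_k}$ and define $Y_k$ by
$$\theta_{k+1}=\theta_k+\eta\,\mu(J_kr_k)+\sqrt{2\eta\tau_k}\,Y_k .$$
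Under both losses the path is the same function of $Y=(Y_k)_k$, so it suffices to compare the laws of $Y$.

From now on we list the scalar coordinates of $Y$ in chronological order. A vector $v(Y)$ of the same length is *predictable* if its $l$-th coordinate depends only on the first $l-1$ coordinates of $Y$. For each $x$, the vectors
$$g(x)=\big(\sigma\sqrt{\alpha_k}J_k(x)\big)_k,\qquad \rho(x)=\big(\sqrt{\alpha_k}J_k(x)r_k(x)\big)_k$$
are predictable. By (1), the sequence and sample models are respectively
$$Y=W(g)+\zeta,\qquad Y=\frac1{\sqrt n}\sum_i\Big[\frac{\varepsilon_i}\sigma g(x_i)+\rho(x_i)-\mu(\rho)\Big]+\zeta .$$
We take $W(g)$ to be its series in a fixed basis, and zero where the series diverges. This version is jointly measurable.

Suppose $Y=v(\Xi;Y)+\zeta$, where $\Xi$ is independent of $\zeta$ and $v(\Xi;\cdot)$ is predictable. Multiplying conditional densities shows that $Y$ has density
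$$y\mapsto\mathbb E_\Xi\,\phi_I\big(y-v(\Xi;y)\big).\tag{5}$$
Inside this expectation $y$ is fixed, so $g$ and $\rho$ are deterministic functions of $x$.

**Lemma A.1.** Let $m$ be predictable. Let $\Sigma(y)$ be positive definite, with leading $l\times l$ block depending only on the first $l-1$ coordinates of $y$. Let $\Sigma=LL^\top$ be its Cholesky factorization.

Then $p(y)=\phi_{\Sigma(y)}(y-m(y))$ is a probability density, under which $U=L^{-1}(Y-m)$ is standard Gaussian. For predictable $v$, the vector $L^{-1}v$ is predictable and
$$\mathbb E|\langle U,v\rangle|^r\le C_r\mathbb E|v|^r\qquad(r\ge2).$$
If $\mathbb E|v|^2<\infty$, then $\langle U,v\rangle$ has mean zero and variance $\mathbb E|v|^2$.

*Proof.* Row $l$ of $L$ and of $L^{-1}$ is determined by the leading $l\times l$ block of $\Sigma$. Hence $U_l$ equals $Y_l/L_{ll}$ plus a function of the past. So $p=\prod_lL_{ll}^{-1}\phi_1(U_l)$ is a product of conditional densities, under which $U_l$ is standard Gaussian and independent of the past. Realize the $U_l$ as Brownian increments, and apply the Itô isometry and the Burkholder–Davis–Gundy inequality. ∎

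**Localization.** Put $\Gamma=\mu(gg^\top)$, $I+\Gamma=LL^\top$ and $h=L^{-1}g$. The singular value decomposition of $g$ gives $\ell=|h|^2$. Also $\mathsf K(x,x)=|g(x)|^2$ and $\mathsf R=\mu(|\rho|^2)$. Thus $\mathsf N,\mathsf B,\mathsf R$, when computed from the first $l$ coordinates, are nondecreasing in $l$ and known before $Y_l$.

Set $g_l=\rho_l=0$ from the first $l$ at which one of them would exceed its threshold. Both densities are unchanged on the set where no threshold is exceeded. Since ${\rm TV}(p,p')=\int(p-p')_+$, the modification costs at most the probability of the complement under the Gaussian model. We may therefore assume that the thresholds hold for every $y$.

### A.2 Proof of Theorem 2.2(i)

By (5), the sequence density and the sample density given the design are
$$p(y)=\phi_{I+\Gamma}(y),\qquad p_X(y)=\phi_{I+\mu_n(gg^\top)}\big(y-\sqrt n(\mu_n-\mu)\rho\big).$$
Put $U=L^{-1}y$, $E=(\mu_n-\mu)(hh^\top)$ and $b=\sqrt n(\mu_n-\mu)(L^{-1}\rho)$. Then
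$$2\log\frac{p_X}p=-\log\det(I+E)-\langle U-b,(I+E)^{-1}(U-b)\rangle+|U|^2 .$$
If $\|E\|_F\le1/2$, then $\log\det(I+E)\le{\rm tr}E$ and $(I+E)^{-1}\preceq I-E+2E^2$. Expanding gives
$$2\log\frac{p_X}p\ge-{\rm tr}E+\langle U,EU\rangle+2\langle U,b\rangle-4|b|^2-5|EU|^2.\tag{6}$$

Now draw $Y\sim p$ independently of the design. Given $Y$, both $E$ and $b$ are centered i.i.d. sums. We first average over the design, and then apply Lemma A.1 for each fixed $x$. Using $|L^{-1}\rho|\le|\rho|$, we obtain
$$\begin{aligned}
\mathbb E({\rm tr}E)^2,\ \mathbb E\|E\|_F^2&\le n^{-1}\mathbb E\mu(|h|^4)\le N^2/n,\\
\mathbb E\langle U,EU\rangle^2&\le n^{-1}\mathbb E\mu(\langle U,h\rangle^4)\le CN^2/n,\\
\mathbb E|EU|^2&\le n^{-1}\mathbb E\mu(\langle U,h\rangle^2|h|^2)\le CN^2/n,\\
\mathbb E|b|^2,\ \mathbb E\langle U,b\rangle^2&\le\mathbb E\mu(|L^{-1}\rho|^2)\le R .
\end{aligned}$$
Finally,
$$\mathbb E_X{\rm TV}(p_X,p)=\mathbb E\Big(1-\frac{p_X}p\Big)_+\le\mathbb P\big(\|E\|_F>\tfrac12\big)+\mathbb E\Big[\Big(\log\frac{p_X}p\Big)_-;\ \|E\|_F\le\tfrac12\Big].$$
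By (6), this is at most $C(\Delta+\Delta^2)$ with $\Delta=N/\sqrt n+\sqrt R$. Since total variation is at most one, the claim follows. ∎

### A.3 Proof of Theorems 2.2(ii) and 4.1

**Lemma A.2.** Let $Z,Z_1,\dots,Z_n$ be i.i.d., let $g(z),\rho(z)$ be predictable, and let $N\ge1$. Suppose that for every fixed $y$ the vectors $g(Z),\rho(Z)$ are centered and uncorrelated, and that, with $\Gamma=\mathbb E_Zgg^\top$,
$$\mathbb E_Z\langle g,(I+\Gamma)^{-1}g\rangle^{3/2}\le N^{3/2},\qquad \mathbb E_Z|g|^3\le B^{3/2},\qquad \mathbb E_Z|\rho|^2\le R .$$
Then the law of $Y=n^{-1/2}\sum_i(g+\rho)(Z_i)+\zeta$ is within total variation $C(N\sqrt{B/n}+R)$ of the density $\phi_{I+\Gamma(y)}(y)$.

*Proof.* We may assume $B\le n$. We use Lindeberg's replacement method, with
$$p_i(y)=\mathbb E\,\phi_{I+(i/n)\Gamma}\Big(y-n^{-1/2}\sum_{l>i}(g+\rho)(Z_l)\Big).$$
Here $p_0$ is the density of $Y$, and $p_n$ is the target.

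To compare $p_i$ with $p_{i+1}$, condition on $(Z_l)_{l>i+1}$. Let $p,L,U$ be as in Lemma A.1, with $\Sigma=I+(i/n)\Gamma$ and $m=n^{-1/2}\sum_{l>i+1}(g+\rho)(Z_l)$. Both conditional densities have the form
$$p(y)\,\mathbb E\,\mathcal M(v),\qquad \mathcal M(v)=e^{\langle U,v\rangle-|v|^2/2}.$$
For $p_i$ we have $v=v_1+v_2$, where $v_1=n^{-1/2}L^{-1}g(Z)$ and $v_2=n^{-1/2}L^{-1}\rho(Z)$. For $p_{i+1}$ we have $v=v_3=n^{-1/2}L^{-1}G(g)$, where $G$ is white noise for the law of $Z$.

Write $\mathcal M=\mathcal Q+\mathcal R$, where
$$\mathcal Q(v)=1+\langle U,v\rangle+\tfrac12\big(\langle U,v\rangle^2-|v|^2\big).$$
For fixed $y$, the two averages of $\mathcal Q$ differ by $\frac12\mathbb E_Z(\langle U,v_2\rangle^2-|v_2|^2)$. This has $L^1(p)$ norm at most $R/n$.

For the remainder, put $t=|\langle U,v\rangle|+|v|$. Taylor's formula for $t\le1$, and $\mathcal M\ge0$ for $t>1$, give $\mathcal R_-\le C\min(t^2,t^3)$. For almost every fixed $Z$ or $G$, Lemma A.1 shows that both $\mathcal M$ and $\mathcal Q$ have mean one under $p$. Hence $\mathbb E_p|\mathcal R|=2\mathbb E_p\mathcal R_-$.

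Now $\min(t^2,t^3)\le C(t_1^3+t_2^2)$ whenever $t\le t_1+t_2$. Gaussian moment comparison gives $\mathbb E_G|v_3|^3\le C\,\mathbb E_Z|v_1|^3$. By Lemma A.1, the two remainders therefore contribute at most $C\,\mathbb E(|v_1|^3+|v_2|^2)$.

Since $\Sigma\succeq I$ and $\Sigma\succeq(i/n)(I+\Gamma)$, we have $\mathbb E_Z|v_1|^3\le\min(B/n,N/i)^{3/2}$. Splitting the sum at $i=Nn/B\ge1$ gives
$$\sum_{i\ge0}\min(B/n,N/i)^{3/2}\le CN\sqrt{B/n}.\qquad∎$$

For Theorem 2.2(ii), apply the lemma to $(\varepsilon/\sigma)g(x)$ and $\rho(x)-\mu(\rho)$, with $N$ and $B$ multiplied by $m_3^{2/3}$.

For Theorem 4.1, repeat Section A.1 with $\rho=0$ and
$$g(z)=-\big(\sqrt{\alpha_k}\,[\nabla L(\theta_k;z)-\mathbb E_Z\nabla L(\theta_k;Z)]\big)_k,$$
and apply the lemma. In both cases (5) identifies the target density with the Gaussian model. ∎

## Appendix B. Proof for the Counterexample

Let $x$ be uniform on $[0,2\pi]$, let $f^*\equiv1$, and let $\sigma\le1$. For a small $a\in(0,1/2)$, take a smooth even function $\vartheta$ that equals $\pi/4$ on $[0,a]$, has negative derivative on $(a,1)$, and vanishes on $[1,\infty)$. Set
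$$\Phi_w(x)=\cos\vartheta(w)+\sqrt2\sin\vartheta(w)\cos(x-w),\qquad f=\beta\Phi_w,\qquad w(0)\sim{\rm Unif}[-a,a].$$
Then $\|\Phi_w\|=1$, and the squared distance from $f^*$ to the span of $\Phi_w$ is $\sin^2\vartheta(w)$. The population flow is
$$\dot\beta=\cos\vartheta(w)-\beta,\qquad \dot w=\beta\,(\cos\vartheta)'(w).$$

The model lies in a fixed three-dimensional space. Hence, up to a constant, either loss is within $O_P(n^{-1/2})(1+\beta^2)$ of the population loss. As the losses decrease, $|\beta|\le3$ at all times with probability tending to one. On this region, either vector field equals the population field plus $n^{-1/2}Z_n$, where $Z_n$ has $C^1$ norm $O_P(1)$.

**The empirical flow.** At $\beta=1/\sqrt2$ and $|w|\le a$, the $w$-component of $Z_n$ is
$$\frac1{\sqrt{2n}}\sum_i\Big(\frac{1-\sqrt2\cos(x_i-w)}2+\varepsilon_i\Big)\sin(x_i-w).$$
This expression does not involve $a$. At $w=0$ it is asymptotically a centered Gaussian of variance at least $3/32$. Its derivative is $O_P(1)$, uniformly in $w$ and $\sigma\le1$. So we can fix $a,c>0$, independently of $\sigma$, such that its absolute value exceeds $2c$ on $[-a,a]$ with probability at least $0.97$ for large $n$. We treat the positive sign; the other is symmetric.

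Next fix a small $\kappa>0$. Outside a further probability $0.01$, this component exceeds $c$ on the box $|w|\le a+\kappa$, $|\beta-1/\sqrt2|\le\kappa$. Since $\vartheta'(a)=0$, we may also assume $|\cos\vartheta-1/\sqrt2|\le\kappa/4$ there.

With probability tending to one, the flow enters the box in bounded time while $w$ is still in $[-a,a]$, and it cannot leave through the sides $|\beta-1/\sqrt2|=\kappa$. In the box $\dot w\ge c/\sqrt n$, because the population term is nonnegative for $w\ge-a$. So $w$ reaches $a+\kappa$ before time $3\sqrt n/c$.

From this side of the box the population loss decreases to zero, uniformly by Dini's theorem. The empirical flow follows the population flow over any bounded time, and $\mathcal L_n$ cannot increase afterwards. Hence the risk is $o_P(1)$ at time $C_*\sqrt n$, where $C_*=6/c$. The same holds for $\mathcal E^*(1/n)\le\sin^2\vartheta+1/n$.

**The sequence flow.** On $[-a,a]$ we have $|\dot w|\le3\sigma|G|/\sqrt n$, where $G$ is a standard Gaussian vector in $\mathbb R^2$. If $\sigma$ is small in terms of $a$ and $C_*$, then $w$ stays in $[-a,a]$ up to time $C_*\sqrt n$ with probability at least $0.95$. There both the risk and $\mathcal E^*$ are at least $\sin^2(\pi/4)=1/2$. ∎

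## Appendix C. Proof for Diagonal Models

We use the integrated residual as a coordinate, as in Woodworth et al. (2020). We treat the interaction between coordinates as a bounded perturbation, as in Vaškevičius et al. (2019) and Li and Lin (2025a). The additional point is that its effect becomes $o(n^{-1/2})$.

Put
$$\nu=\sqrt{\frac{\log n}n},\qquad \omega_j=\sqrt{\frac{\log(jn)}{\log n}},\qquad \bar t=b_0^Dt,\qquad v_j(t)=\min(1,t\lambda_jb_0^{2D}).$$
Then $b_0^{D+2}\asymp n^{-1/2}$, and $\bar t\nu\lesssim1$ for $t\le t_*$. We have $\omega_j\lesssim1$ on $S$. Since $e^{C\omega_j}\le e^Cj^{C/\log n}$, such factors do not change the order of the power sums below.

### C.1 One-dimensional dynamics

Drop the index $j$. Along either flow $a^2=\lambda+\beta^2$ and $b^2=b_0^2+D\beta^2$. So $m=ab^D$ is a function of $\beta$, the coefficient is $f=\beta m$, and the feature weight is $m^2$.

Let $u$ be the time integral of $-\partial\mathcal L/\partial f$. Then $d\beta/du=m$, so $f=\varphi(u)$ for an odd increasing function $\varphi$. We have
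$$m^2\le\varphi'\le(D+2)m^2,\qquad |\beta|^{D+2}\le|f|.\tag{7}$$
Let $u(t;z)$ solve $\dot u=z-\varphi(u)$ from zero, and put $F(t;z)=\varphi(u(t;z))$. This is the sequence flow with observation $z$. Since $|u|\le t|z|$,
$$|\beta|\le\sqrt\lambda\sinh(2^D\bar t|z|)\qquad\text{as long as }b\le2b_0.\tag{8}$$

**Lemma C.1.** Let $\dot u=z+\pi(t)-\varphi(u)$ and $u(0)=0$, where $|\pi|\le\Pi$ and $\Pi$ is nonincreasing and integrable. Put $\bar\Pi=t^{-1}\int_0^t\Pi$. Then $|u(t)-u(t;z)|\le t\bar\Pi$, and $u(t)=u(t;z')$ for some $z'$ with $|z'-z|\le\bar\Pi$.

*Proof.* The first claim follows from monotonicity of $\varphi$. The difference $\delta=u-u(\cdot\,;z+\bar\Pi)$ satisfies $\dot\delta\le-H\delta+\Pi-\bar\Pi$ with $H\ge0$. Thus
$$\delta(t)\le\int_0^te^{-\int_{t'}^tH}\,(\Pi(t')-\bar\Pi)\,dt'\le0,$$
because the first factor is nondecreasing and the second is nonincreasing with mean zero. The lower bound is symmetric, and continuity in $z$ gives $z'$. ∎

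**Lemma C.2.** Fix a constant $C_0$ and let $0<t\le t_*$.

(a) We always have $v_j/2\le F_j/z\le1$. If $|z|\le C_0\nu\omega_j$, then $F_j/z\le e^{C\omega_j}(\log n)^Cv_j$. If moreover $j\ge\sqrt n$, then $m^2\le e^{C\omega_j}\lambda_jb_0^{2D}$.

(b) If $j\le n^{C_0}$ and $|z|\le C_0$, then
$$|z-F_j|\lesssim\frac{\log n}{\bar t},\qquad 0\le\partial_zF_j\lesssim\log n\cdot\frac{F_j}z\big(1+\sqrt n\,|z-F_j|\big).$$

*Proof.* Take $z>0$.

(a) The first claim follows from $\dot F=\varphi'(u)(z-F)$ and $\varphi'\ge\lambda b_0^{2D}$.

By (8), $a\le e^{C\omega_j}\sqrt\lambda$ while $b\le2b_0$. For $j\ge\sqrt n$ this bound is $O(n^{-\gamma/4})=o(b_0)$. So $b\le2b_0$ persists, and the bound on $m$ follows.

For $j<\sqrt n$, (7) gives $\beta,b\lesssim b_0\log n$. If $b$ ever reaches $2b_0$, then (8) forces $\sqrt\lambda\gtrsim b_0$. In either case $m^2\le(\log n)^C\lambda b_0^{2D}$. Now use $F\le tz\max\varphi'$.

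(b) Here $\beta\lesssim1$, so
$$u\le b_0^{-D}{\rm arsinh}(\beta/\sqrt\lambda)\lesssim b_0^{-D}(\beta/a)\log n .$$
As $\dot u=z-F$ decreases, $z-F\le u/t$, which is the first bound. By (7) we also have
$$u\varphi'(u)\lesssim F(b/b_0)^D\log n\lesssim F(1+\sqrt nF)\log n .$$
Differentiating $t=\int_0^u(z-\varphi(u'))^{-1}du'$ in $z$ gives
$$\partial_zF=\varphi'(u)(z-F)\int_0^u\frac{du'}{(z-\varphi(u'))^2}.$$
The range $\varphi(u')\le F/2$ contributes at most $4u\varphi'(u)(z-F)/z^2$, which has the required order.

On the remaining range $m(u')\ge m(u)/2$, because $m=f/\beta$. So $\varphi'(u')\gtrsim\varphi'(u)$ there, and the contribution is at most
$$C(z-F)\int_0^F(z-y)^{-2}dy=CF/z.\qquad∎$$

### C.2 The coupling and an a priori bound

Let $z_j=f_j^*+\xi_j$ be the sequence observations. Put $\xi_j'=n^{-1}\sum_i\varepsilon_ie_j(x_i)$ and $\hat\Sigma_{jk}=\mu_n(e_je_k)$. Take $\xi$ independent of the design, and couple the noises by $\xi_S'=\hat\Sigma_{SS}^{1/2}\xi_S$.

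Gaussian and Hoeffding bounds give, with probability tending to one, for all $j,k$,
$$|\xi_j|,|\xi_j'|\le C_1\nu\omega_j,\qquad |\hat\Sigma_{jk}-\delta_{jk}|\le C_1\nu\omega_j\omega_k,$$
where $C_1\ge1$. Since $(\sqrt y-1)^2\le(y-1)^2$, the conditional variance of $\xi_j'-\xi_j$ is $O(|S|\nu^2/n)$ for $j\in S$. So we may also assume $|\xi_j'-\xi_j|\le n^{-1/2-s/3}$ on $S$.

The empirical flow satisfies
$$\dot u_j=f_j^*+\xi_j'+\pi_j-\varphi_j(u_j),\qquad \pi_j=\sum_k(\hat\Sigma_{jk}-\delta_{jk})(f_k^*-f_k^{\rm GD}).$$
Thus $|\pi_j|\le C_1\nu\omega_jA(t)$, where $A(t)=\sum_k\omega_k|f_k^*-f_k^{\rm GD}(t)|$.

The function $A$ is continuous. Indeed, $\mathcal L_n$ decreases, so the $\dot u_k$ are uniformly bounded and $|f_k^{\rm GD}|\le C_n\lambda_k$ on $[0,t_*]$. Since $p>1$, we have $A(0)\le A_0$ for a constant $A_0$.

While $A\le A_0+1$, Lemma C.1 gives $f_j^{\rm GD}(t)=F_j(t;z)$ for some $z$ with $|z-f_j^*|\le C_2\nu\omega_j$, where $C_2=C_1(A_0+2)$. Call $j$ *large* if $|f_j^*|\ge C_2\nu\omega_j$, and *small* otherwise. There are $O(n^{1/(p+1)})$ large indices, all in $S$.

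For large $j$, the error $|f_j^{\rm GD}-f_j^*|$ is at most $|f_j^*|$, and it is $O(\log n/\bar t)$ by Lemma C.2(b). For the small indices, Lemma C.2(a) gives
$$\sum_{j\text{ small}}\omega_j|f_j^{\rm GD}|\le(\log n)^C\nu\sum_je^{C\omega_j}v_j(t_*)\le(\log n)^Cn^{-\frac12+\frac1{2\gamma}}.$$
Hence $A\le A_0+o(1)$, and by continuity these bounds hold on all of $[0,t_*]$. They hold for the sequence flow as well.

Choose $\kappa\in(0,1)$ small enough that $\sum_j\omega_j^2|f_j^*|^{1-\kappa}\lesssim1$ and $\kappa<1-1/\gamma$. Then
$$A(t)\lesssim\sum_j\omega_j^2\min\Big(|f_j^*|,\frac{\log n}{\bar t}\Big)+(\log n)^Cn^{-\frac12+\frac1{2\gamma}}\lesssim\Big(\frac{\log n}{\bar t}\Big)^\kappa.\tag{9}$$
The claim on the weights outside $S$ follows from Lemma C.2(a).

### C.3 Late times: $\bar t\ge b_0^{-1/(2p+2)}$

By (9) and Lemma C.1, for $j\in S$,
$$f_j^{\rm GD}(t)=F_j(t;z_j'),\qquad |z_j'-z_j|\le\epsilon/\sqrt n,\qquad \epsilon=n^{-c_1},$$
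for some $c_1>0$. By Lemma C.2(b) and Grönwall's inequality, $1+\sqrt n|z-F_j|$ changes by at most a factor of two as $z$ moves from $z_j$ to $z_j'$. Lemma C.2 therefore gives
$$|f_j^{\rm GD}-f_j^{\rm Seq}|\le(\log n)^C\times\begin{cases}\epsilon\,\big(n^{-1/2}+|f_j^{\rm Seq}-f_j^*|\big),&j\text{ large},\\ \epsilon\,v_j/\sqrt n,&j\in S\text{ small},\\ e^{C\omega_j}v_j/\sqrt n,&j\notin S.\end{cases}$$
For $j\ge\sqrt n$ we have $v_j\asymp tb_0^{2D}j^{-\gamma}$, so $\sum_{j\notin S}e^{C\omega_j}v_j^2\lesssim n^{-1/4}\sum_jv_j^2$. Consequently,
$$\|f_t^{\rm GD}-f_t^{\rm Seq}\|^2\le n^{-c}\Big(\|f_t^{\rm Seq}-f^*\|^2+n^{-\frac p{p+1}}+\frac1n\sum_jv_j^2\Big).$$

It remains to bound the last two terms by the first, up to logarithms and uniformly in $t$. Both of the following events have probability tending to one.

- Among the $\asymp n^{1/(p+1)}$ indices with $|f_j^*|\asymp n^{-1/2}$, a constant fraction have $z_jf_j^*<0$. For these, $|f_j^{\rm Seq}-f_j^*|\ge|f_j^*|$ at all times. So the risk is $\gtrsim n^{-p/(p+1)}$.
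- In every dyadic block of indices beyond a fixed one, at least a quarter have $f_j^*=0$ and $|z_j|\ge n^{-1/2}/\log n$. This follows from $q>1$ and a binomial tail bound. By Lemma C.2(a), the risk is then $\gtrsim\sum_jv_j^2/(n\log^2n)$.

This proves the bound on the predictors.

For the weights, first suppose $|z_j|\ge\sqrt{\epsilon/n}$. Both factors of $|F|=|\beta|m$ increase with $|z|$, so
$$|\partial_z\log m|\le\big|\partial_z\log|F|\big|\lesssim(|z|^{-1}+\sqrt n)\log n .$$
Thus $\log m$ changes by $O(\sqrt\epsilon\log n)$ between $z_j$ and $z_j'$. If instead $|z_j|<\sqrt{\epsilon/n}$, then (7) and (8) show that both weights are within a factor $1+O(n^{-c})$ of their common initial value.

### C.4 Early times: $\bar t\le b_0^{-1/(2p+2)}$

Here $\bar t\le b_0^{-1/4}$, so $t\nu\lesssim b_0^{7/4}\sqrt{\log n}$. Lemma C.1 gives $|u_j^{\rm GD}-u_j^{\rm Seq}|\lesssim t\nu\omega_j$.

All parameters are bounded, so $|d\log m/du|\lesssim1$, which proves the claim on the weights. Also $\varphi_j'\lesssim\lambda_j+|f_j|$, so the bounds of Section C.2 give
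$$\|f_t^{\rm GD}-f_t^{\rm Seq}\|\lesssim t\nu\sum_j\omega_j\big(\lambda_j+|f_j^{\rm GD}|+|f_j^{\rm Seq}|\big)\lesssim b_0^{7/4}\sqrt{\log n}.$$

Finally, choose $j$ with $|f_j^*|\asymp b_0^{3/2}\gg\nu$. Then $\lambda_j\lesssim b_0^{3/(p+1)}$. By (8), $|\beta_j|=o(b_0)$ and $|f_j^{\rm Seq}|\lesssim\lambda_j\bar t|z_j|=o(|f_j^*|)$. Hence $\|f_t^{\rm Seq}-f^*\|\gtrsim b_0^{3/2}$, which completes the proof of Theorem 3.2. ∎

## Appendix D. Proof for Analytic Models

Let $(e_k)$ be the real trigonometric orthonormal basis of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Put
$$F_k=n^{-1/2}\sum_ie_k(x_i)\quad(k\ne0),\qquad \xi_k=n^{-1/2}\sum_i(\varepsilon_i/\sigma)e_k(x_i).$$

**Lemma D.1.** For $m\ge2$, the law of $(F_k,\xi_k)_{|k|_\infty\le m}$ is within total variation $m^C/\sqrt n$ of a standard Gaussian, where $C=C(d)$.

*Proof.* Given the design, $\xi$ is a centered Gaussian vector whose covariance is the empirical Gram matrix. By (2), replacing it with an independent standard Gaussian costs at most $m^C/\sqrt n$.

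For $F$ we integrate by parts on $(\mathbb T^d)^n$, using, as in Meckes (2009), that its coordinates are Laplace eigenfunctions. We have $\Delta F=-\Lambda F$, where $\Lambda$ is diagonal and $I\preceq\Lambda\preceq dm^2I$. The matrix $\Gamma_{kl}=\nabla F_k\cdot\nabla F_l=\mu_n(\nabla e_k\cdot\nabla e_l)$ satisfies
$$\mathbb E\|\Gamma-\Lambda\|_F^2\le m^C/n,\qquad |\nabla\Gamma_{kl}\cdot\nabla F_r|\le m^C/\sqrt n .$$

Let $\chi$ be a smooth cutoff of $\|\Gamma-\Lambda\|_F^2$, equal to one below $1/8$ and zero above $1/4$. On its support $\Gamma\succeq I/2$. For a test function $g$,
$$\mathbb E[\chi\,\partial_kg(F)]=\sum_l\mathbb E\big[\chi\,(\Gamma^{-1})_{kl}\nabla F_l\cdot\nabla(g\circ F)\big]=\mathbb E[g(F)(\chi F_k+V_k)],$$
where
$$V_k=\chi\big((\Gamma^{-1}\Lambda-I)F\big)_k-\sum_l\nabla\big(\chi(\Gamma^{-1})_{kl}\big)\cdot\nabla F_l,\qquad \mathbb E|V|\le m^C/\sqrt n .$$
So the law of $F$ weighted by $\chi$ has a density $\varrho$ of bounded variation, and
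$$\int|\nabla(\varrho/\phi_I)|\,\phi_I=\int|\nabla\varrho(z)+z\varrho(z)|\le\mathbb E|V| .$$

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that $\mathbb E|h(G)-\mathbb Eh(G)|\le\sqrt{\pi/2}\,\mathbb E|\nabla h(G)|$ for a standard Gaussian vector $G$. It gives $\|\varrho-(\mathbb E\chi)\phi_I\|_{L^1}\le2\,\mathbb E|V|$. Finally, $1-\mathbb E\chi\le m^C/n$ by Markov's inequality. ∎

*Proof of Theorem 4.2.* By (1),
$$-\nabla\mathcal L_n=\mu(Jr)+\frac\sigma{\sqrt n}\sum_k\xi_k\,\mu(Je_k)+\frac1{\sqrt n}\sum_{k\ne0}F_k\,\mu(Jre_k).$$
The field $-\nabla\tilde{\mathcal L}_n$ is given by the same formula with i.i.d. standard Gaussian coefficients.

Take $m=\lceil n^{5c}\rceil$, with $c$ so small that $m^C/\sqrt n\le n^{-1/3}$. By Lemma D.1, we can couple the models so that the following hold with probability at least $1-n^{-1/4}$:

- the coefficients with $|k|_\infty\le m$ coincide;
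- all coefficients in both models are at most $C\sqrt n(1+|k|)$;
- $n^{-1}\sum_i|\varepsilon_i|\le C$.

By holomorphy, $|\mu(Je_k)|$ and $|\mu(Jre_k)|$ are at most $Cn^{2c}e^{-|k|_\infty n^{-c}}$. The same holds for their derivatives in $\theta$, so both flows are well defined in $\Theta$. On $\Theta$, the two gradients thus differ by at most $n^Ce^{-n^{4c}/2}$, while $\|\nabla^2\mathcal L_n\|_{\rm op}\le Cn^{2c}$.

As long as both flows are in $\Theta$ and $t\le n^c$, Grönwall's inequality gives
$$|\theta_t^{\rm GD}-\tilde\theta_t|\le n^C\exp\big(Cn^{3c}-n^{4c}/2\big)\le e^{-n^c}.$$
This bound also keeps $\tilde\theta_t$ in $\Theta$ until $\theta_t^{\rm GD}$ comes within distance one of $\partial\Theta$. ∎
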